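# The Price of Symmetric and Positive Definite Gains in Simultaneous Perturbation Newton Algorithms for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

Stochastic Newton algorithms usually symmetrize their Hessian estimate and make it positive definite before inverting it. The algorithms of Bhatnagar [2005] omit the first step and keep the second. We show that either step can cost a power of the dimension $N$. Our setting is a quadratic cost with Hessian $H$, observed in a small box under independent Gaussian noise that dominates the second differences. A gain matrix $M$ is learned and then frozen, and its rate is the spectral radius of $I-MH$.

The inverse of the unmodified four-simulation estimate has rate at most $r$, with probability at least $1/2$, after $O(\tau^2\|H^{-1}\|_F^2/r^2)$ simulations, where $\tau$ is the noise level of one second difference. In the worst case over Hessians with comparable eigenvalues, this is optimal among all adaptive designs in the box and all linear time-invariant gradient methods. Optimality holds up to an absolute constant as $r\to0$, and up to $O(\log N)$ for all $r$ below an absolute constant. On a class of Hessians with condition number of order $\sqrt N$, the unmodified estimate reaches rate $1/2$ with $O(\tau^2N)$ simulations. Symmetric gains need order $\tau^2N^{3/2}$ simulations. Positive definite gains computed from simultaneous perturbation data, even nonsymmetric ones, need at least order $\tau^2N^{4/3}$.

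Categories and Subject Descriptors: I.6.1 [**Simulation and Modeling**]: Simulation Theory; G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Simultaneous perturbation, Newton-type algorithms, minimax lower bounds, spectral radius, nonsymmetric random matrices

## 1. INTRODUCTION

A Newton-type algorithm for simulation optimization must learn its gain matrix from noisy cost values. Fabian [1971] did this with $O(N^2)$ finite differences per update. Spall [2000] reduced the number to four by perturbing all coordinates at once along two independent random vectors. His estimate is symmetrized and then mapped to a positive definite matrix; Zhu and Spall [2002] give another such map. Symmetric positive definite gains remain the standard choice (see, for instance, Godichon-Baggioni et al. [2026]). Recent analyses of simulation-based Newton schemes give finite-time and sample complexity upper bounds for particular algorithms (Kartikey and Bhatnagar [2026]; Pachal et al. [2026]).

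Bhatnagar [2005] proposed Newton algorithms with four, three, two and one simulation(s) per update. He left their Hessian estimates unsymmetrized, judging symmetry unnecessary unless the projection calls for it, and retained the projection onto positive definite matrices. Omitting symmetrization looks like a mere convenience. The antisymmetric part of the estimate is pure noise, and removing it never increases the error in the operator or Frobenius norm.

In this article we determine how far these gains can be improved, on quadratic costs with independent Gaussian noise. We measure a frozen gain by the linear rate of the mean recursion that it generates. The lower bounds are worst-case over Hessians whose eigenvalues are prescribed within a factor of two, and the comparisons assume that noise dominates the second differences.

1. With the projection deleted, the estimate reaches rate $r$ with $O(\tau^2\|H^{-1}\|_F^2/r^2)$ simulations (Theorem 3.1 and Corollary 3.2).
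2. Requiring a symmetric gain can multiply this budget by order $\sqrt N$, even if the simulation points are chosen adaptively. No larger loss is possible (Theorem 3.3 and Proposition 3.4).
3. Requiring only a positive definite gain, computed from simultaneous perturbation data, can multiply the budget for a constant rate by at least order $N^{1/3}$ (Theorem 3.5). This covers every projection in the four-simulation algorithm of Bhatnagar [2005].
4. For sufficiently small $r$, no adaptive design in the same box, and no linear time-invariant use of momentum or memory, improves the budget in item 1 by more than an absolute constant (Theorem 3.6).

The closest earlier results concern spectral estimation. Chen et al. [2021] and Bordenave et al. [2023] showed that leaving a noisy matrix unsymmetrized helps to estimate or detect the leading eigenvalues of a low-rank signal. Hwang et al. [1993] accelerate a diffusion by a nonsymmetric drift built from a known matrix. Here a full-rank matrix must be inverted from data, and the lower bounds apply to whole classes of procedures. We know of no earlier separation of this kind for learned gains. Lower bounds for linear time-invariant methods are known when the Hessian ranges over a spectral interval (Arjevani et al. [2016]; Ugrinovskii et al. [2023]). In our problem the uncertainty is statistical, and the bound depends on the entire spectrum.

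Several proof ideas come from elsewhere. Bounding a spectral radius through the second moment of the characteristic polynomial is the approach of Bordenave et al. [2022], building on Basak and Zeitouni [2020]. Our differential operators for rank-one sums follow Marcus et al. [2015]. Theorem 3.5 uses the spectral averaging of Wegner [1981]. Theorem 3.6 uses a probabilistic counterpart of the gain margin argument of Tannenbaum [1980], together with an inequality of Dedieu and Shub [2003].

Section 2 describes the model, and Section 3 states the results. Section 4 compares them on one spectrum. The proofs are in the Appendix.

## 2. MODEL AND ALGORITHMS

We write $\rho$, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral radius, operator norm and Frobenius norm, and $|\cdot|$ for the Euclidean norm. A real matrix $M$, symmetric or not, is *positive definite* if $x^TMx>0$ for all $x\ne0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $N\ge2$.

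### 2.1 Gains and Their Rates

*Assumption* (A). The cost $J:\mathbb R^N\to\mathbb R$ is quadratic, with symmetric positive definite Hessian $H$ and minimizer $\theta^*$. A simulation at $\theta$ returns $J(\theta)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

For a fixed gain $M$, consider
$$\theta(t+1)=\theta(t)-M\nabla J(\theta(t)).\tag{1}$$
The mean iterate obeys (1) when $\nabla J$ is replaced by an unbiased estimate. We have
$$\theta(t)-\theta^*=(I-MH)^tH^{-1}\nabla J(\theta(0)),$$
so we call $\rho(I-MH)$ the *rate* of $M$. A rate $r<1$ also ensures that every mode of the differential equation $\dot\theta=-M\nabla J(\theta)$ decays with exponent between $1-r$ and $1+r$.

More generally, a *linear method* (cf. Lessard et al. [2016]) is a recursion
$$\psi(t+1)=A_0\psi(t)+A_1\nabla J(A_2\psi(t))$$
of any finite dimension, for which some matrix $A_3$ satisfies $A_0A_3=A_3$ and $A_2A_3=I$. This condition makes $A_3\theta^*$ a fixed point. Examples are (1), and the heavy ball and Nesterov recursions with constant matrix coefficients. The rate of a linear method is $\rho(\mathcal A(H))$, where
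$$\mathcal A(H)=A_0+A_1HA_2 .$$

### 2.2 Simultaneous Perturbation Estimates

Fix a point $\theta_0$ and a perturbation size $\delta>0$, and put $\tau=\sigma/\delta^2$.

*Assumption* (B). The perturbations $u_l,v_l$, $l\ge1$, are independent and uniform on $\{\pm1\}^N$, and are independent of the noise.

In round $l$, let $Z^-,Z^+,Z^{-+},Z^{++}$ be the outputs of simulations at
$$\theta_0-\delta u_l,\quad\theta_0+\delta u_l,\quad\theta_0-\delta u_l+\delta v_l,\quad\theta_0+\delta u_l+\delta v_l.\tag{2}$$
The algorithms of Bhatnagar [2005] use the quantities
$$y_l=\frac{Z^{++}-Z^+-Z^{-+}+Z^-}{2\delta^2}\ \ \text{(4SA)},\qquad y_l=\frac{Z^{++}-Z^+}{\delta^2}\ \ \text{(3SA, 2SA)},\qquad y_l=\frac{Z^{++}}{\delta^2}\ \ \text{(1SA)}.$$
With deterministic step-sizes in $(0,1]$, the first equal to one, their Hessian recursion produces
$$\hat H=\sum_{l=1}^n w_l\,y_l\,v_lu_l^T,\qquad w_l\ge0,\quad\sum_lw_l=1.\tag{3}$$
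Put $\omega^2=\sum_lw_l^2$. Equal weights give $\omega^2=1/n$.

In each case $y_l$ is the sum of a polynomial $p(u_l,v_l)$ of degree at most two and independent centered Gaussian noise of variance $\tau_0^2\in\{\tau^2,2\tau^2\}$. The part of $p$ that is bilinear in $(u,v)$ is $v^THu$. Hence $E[y_lv_lu_l^T]=H$ and $Ep^2\ge\|H\|_F^2$. Define
$$\kappa^2=\tau_0^2+81\,Ep^2.$$
For 4SA we have $p=v^THu$ and $\kappa^2=\tau^2+81\|H\|_F^2$. In that case the law of $\hat H$ is unchanged if $\theta_0$ is replaced by the moving iterate of the algorithm.

### 2.3 Problem Formulation

Fix $D=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with $0<\lambda_1\le\dots\le\lambda_N$. Let $\mathcal H$ be the set of symmetric matrices whose $i$th smallest eigenvalue lies in $[\lambda_i/2,2\lambda_i]$ for every $i$. Put
$$\alpha=\sum_{i=1}^N\frac1{\lambda_i^{2}},\qquad\alpha_*=\max_k\frac{k}{\lambda_k^2},\qquad\beta=\frac1{\lambda_1}\sum_{i=2}^N\frac1{\lambda_i}.$$
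Then $\alpha/(1+\log N)\le\alpha_*\le\alpha$.

A *procedure with budget $m$* runs at most $m$ simulations in the box $\|\theta-\theta_0\|_\infty\le2\delta$ and returns a gain or a linear method. It may be randomized and adaptive, and it may know $D$, $\sigma$, $J(\theta_0)$ and $\nabla J(\theta_0)$. It is an *SP procedure* if its simulations are at most $m/4$ rounds of the form (2), the number of rounds being fixed in advance. It *attains rate $r$* if, for every $H\in\mathcal H$, its output has rate at most $r$ with probability at least $1/2$.

Some statements use the following condition, which holds for all small enough $\delta$.

*Assumption* (C). $\tau\ge\|D\|_F$.

By the Cauchy–Schwarz inequality, (C) implies $\tau^2\alpha\ge N^2$.

## 3. BUDGETS FOR FOUR CLASSES OF METHODS

Assumptions (A) and (B) are in force from now on.

### 3.1 The Unmodified Estimate

THEOREM 3.1. *Let $\hat H$ be the estimate* (3) *of any of the four algorithms, and let $0<r\le1$. With probability at least $1-112\,\kappa^2\omega^2\|H^{-1}\|_F^2/r^2$, the matrix $\hat H$ is invertible and*
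$$\|(I-\hat H^{-1}H)^tH^{-1}\|_F\le3r^t\|H^{-1}\|_F\qquad\text{for all integers }t\ge0.\tag{4}$$
*On this event $\rho(I-\hat H^{-1}H)\le r$.*

For 4SA and $H\in\mathcal H$, Assumption (C) gives $\kappa^2\le325\tau^2$. Also $\|H^{-1}\|_F^2\le4\alpha$. We therefore obtain the following.

COROLLARY 3.2. *Under* (C), *the gain $\hat H^{-1}$ of 4SA with equal weights attains any rate $r\in(0,1]$ with budget $C\tau^2\alpha/r^2$.*

*Remark* 3.1. A nonsymmetric matrix with small spectral radius can have a long transient. Inequality (4) controls this, since it gives $|\theta(t)-\theta^*|\le3r^t\|H^{-1}\|_F|\nabla J(\theta(0))|$ for every $t$. Individual steps need not decrease $J$.

### 3.2 Symmetric Gains

THEOREM 3.3. *If a procedure with budget $m$ always returns a symmetric gain and attains a rate $r\in(0,1)$, then*
$$\frac{1-r^2}{r^2}\le\frac C\beta\Big(\frac m{\tau^2}+\alpha\Big).$$

Diagonal (Jacobi) gains are included. The next result limits the possible loss.

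PROPOSITION 3.4. *Under* (C), *use 4SA with equal weights, and return the inverse of $(\hat H+\hat H^T)/2$ if this matrix is positive definite, and $I$ otherwise. This procedure attains any rate $r\in(0,1]$ with budget*
$$\frac{C\tau^2\sqrt\alpha}{r^2}\sum_{i=1}^N\frac1{\lambda_i}\ \le\ \frac{C\sqrt N\,\tau^2\alpha}{r^2}.$$

### 3.3 Positive Definite Gains

THEOREM 3.5. *Under* (C), *if an SP procedure with budget $m$ always returns a positive definite gain, not necessarily symmetric, and attains a rate $r\in(0,1)$, then*
$$1-r\le\frac{C\lambda_1^2\lambda_N}{N}\Big(\frac m{\tau^2}+\alpha\Big)^{3/2}.$$

*Remark* 3.2. The gain in Bhatnagar [2005] is $\Gamma(\hat H)^{-1}$, where $\Gamma$ maps into the positive definite matrices. Theorem 3.5 applies to every measurable $\Gamma$ and all weights in (3).

### 3.4 Arbitrary Linear Methods

THEOREM 3.6. *Suppose that a procedure with budget $m$ returns a linear method and attains a rate $r>0$.*

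(a) *If $r\le r_0(D)$, where $r_0(D)>0$ depends only on $D$, then $m\ge c\,\tau^2\alpha/r^2$.*

(b) *If $r\le r_*$, where $r_*\in(0,1/2)$ is an absolute constant, then $m\ge c\,\tau^2\alpha_*/r^2$.*

Under (C), the least budget for a rate $r\le r_0(D)$ is therefore of order $\tau^2\alpha/r^2$ for every spectrum, and the unmodified estimate achieves it.

*Remark* 3.3. These results concern frozen gains and the mean recursion. They do not bound the asymptotic covariance of the parameter iterates. They also do not cover Markov simulation noise, or time-varying methods such as conjugate gradients.

## 4. AN EXAMPLE

Take $D=\operatorname{diag}(N^{-1/2},1,\dots,1)$ and $\tau\ge\sqrt N$. Then (C) holds, and
$$\alpha=2N-1,\qquad\alpha_*=N,\qquad\beta=\sqrt N\,(N-1).$$
Substituting these values in Section 3 gives Table I.

**Table I.** Budgets, up to absolute constants, for $r\le r_*$ and $N\ge C$

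| Output | Design | Necessary | Sufficient |
|---|---|---|---|
| Any gain or linear method | Any | $\tau^2N/r^2$ | $\tau^2N/r^2$ |
| Positive definite gain | SP | $\tau^2\max\{N^{4/3},N/r^2\}$ | $\tau^2N^{3/2}/r^2$ |
| Symmetric gain | Any | $\tau^2N^{3/2}/r^2$ | $\tau^2N^{3/2}/r^2$ |

We have not closed the gap in the middle row.

One can also fix the budget at $K\tau^2N$, where $K$ is a large absolute constant. The unmodified estimate then attains rate $1/2$. Any rate $r<1$ attained with a symmetric gain satisfies $1-r\le CK/\sqrt N$. For an SP procedure with a positive definite gain, $1-r\le CK^{3/2}/\sqrt N$. Steepest descent with $M=I/2$ attains $1-r=1/(4\sqrt N)$ without estimating the Hessian at all. At this budget, either constraint thus reduces the worst-case speed to the order of steepest descent.

The following observation explains the effect but is not used in the proofs. After scaling by $H^{-1/2}$ on both sides, the largest part of the estimation error couples the flat direction to the others. It has the form $\left(\begin{smallmatrix}0&a^T\\ b&0\end{smallmatrix}\right)$, whose nonzero eigenvalues are $\pm\sqrt{a^Tb}$. Symmetry forces $a=b$. In the unmodified estimate, $a$ and $b$ are nearly orthogonal random vectors, so $a^Tb$ is smaller by a factor of order $\sqrt N$.

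## APPENDIX

### A.1 Preliminaries

A *standard complex Gaussian* vector or matrix has independent, rotation-invariant Gaussian entries with $E|\xi_j|^2=1$. We use five known facts.

**(F1)** A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$ (O'Donnell [2014], Theorem 9.21).

**(F2)** If $X(\zeta)$ is a holomorphic matrix function, then $\rho(X(\zeta))$ is subharmonic (Vesentini [1968]). In particular, for entire $X$, its mean over $|\zeta|=s$ is nondecreasing in $s$.

**(F3)** There is an absolute constant $C_0\ge1$ with the following property. If $f$ is a real polynomial of degree at most $k$ in a Gaussian vector, then $E|f|^{1/k}\cdot\Pr(|f|^{1/k}\le b)\le C_0b$ for all $b>0$ (Carbery and Wright [2001], Theorem 8).

**(F4)** Let $X$ be a random invertible complex matrix with $\log^+\|X^{\pm1}\|$ integrable, whose law is invariant under left multiplication by unitary matrices. Then $E\log\rho(X)\ge E\log|Xv|$, where $v$ is independent and uniform on the complex unit sphere (Dedieu and Shub [2003], Theorem 1 with $k=1$; the right side is the top Lyapunov exponent).

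**(F5)** An $\ell\times\ell$ matrix $X$ of independent real standard Gaussians has $E\|X\|\le2\sqrt\ell$ (Davidson and Szarek [2001], Theorem II.13).

For a standard complex Gaussian vector, $-E\log|\xi_j|^2$ is Euler's constant, which is less than $0.58$. Concavity of the logarithm therefore gives, for positive $b_j$,
$$E\log\sum_jb_j|\xi_j|^2\ge\log\sum_jb_j-0.58.\tag{5}$$

LEMMA A.1. *Let $b>0$.*

(i) *If $X$ is a real Gaussian vector whose covariance has trace $v>0$, then $\Pr(|X|^2\le b)\le\sqrt{eb/v}$.*

(ii) *If the complex matrix $X$ is an affine function of a real Gaussian vector, then $E\rho(X)\cdot\Pr(\rho(X)\le b)\le C_0b$.*

PROOF. For (i), let $v_j$ be the eigenvalues of the covariance. Then $Ee^{-t|X|^2}\le\prod_j(1+2tv_j)^{-1/2}\le(2tv)^{-1/2}$. Apply Markov's inequality with $t=1/(2b)$.

For (ii), apply (F3) to $\|X^k\|_F^2$, which has degree at most $2k$, with a threshold $b'>b$. The variables $\|X^k\|_F^{1/k}$ are at least $\rho(X)$ and converge to it. Use Fatou's lemma and let $b'\downarrow b$. □

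### A.2 The Upper Bounds

By (F1) and the Cauchy–Schwarz inequality, every real matrix $A$ satisfies
$$E[y_l^2(v_l^TAu_l)^2]\le\kappa^2\|A\|_F^2.\tag{6}$$
Put
$$X_l=w_ly_lH^{-1}v_lu_l^T,\qquad Y_l=X_l-w_lI,\qquad B=\sum_lY_l=H^{-1}\hat H-I,\qquad\eta=\kappa\omega\|H^{-1}\|_F.$$
The $Y_l$ are independent and centered. Since $\kappa\ge9\|H\|_F$, we have $N\omega\le\eta/9$.

For $T\subseteq\{1,\dots,n\}$ and $0\le\ell\le N$, define the polynomials
$$L_{T,\ell}(z)=\prod_{l\notin T}\Big(1-w_l\frac d{dz}\Big)z^\ell,\qquad\phi_{T,\ell}(\zeta)=\zeta^\ell L_{T,\ell}(1+1/\zeta).$$

LEMMA A.2. *If $|T|=k\le N$ and $|\zeta|\le1/(2\eta)$, then $|\phi_{T,\ell}(\zeta)|^2\le e^{k/9+1/324}$.*

PROOF. For $w>0$, the map $f\mapsto f-wf'$ preserves real-rootedness, by Rolle's theorem applied to $e^{-z/w}f(z)$. Write the roots of the monic polynomial $L_{T,\ell}$ as $1+x_i$, and put $w(T)=\sum_{l\in T}w_l$. Its three leading coefficients give
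$$\sum_ix_i=-\ell\,w(T),\qquad\sum_ix_i^2=\ell(\ell-1)\sum_{l\notin T}w_l^2+\ell\,w(T)^2.$$
Since $w(T)^2\le k\sum_{l\in T}w_l^2$, we get $|\sum x_i|\le N\omega\sqrt k$ and $\sum x_i^2\le N^2\omega^2$. Now $\phi_{T,\ell}(\zeta)=\prod_i(1-\zeta x_i)$. The claim follows from $|1-z|^2\le\exp(-2\operatorname{Re}z+|z|^2)$ and $|\zeta|N\omega\le1/18$. □

LEMMA A.3. *Let $g(\zeta)=\det(I-\zeta B)$ and $G(\zeta)=\operatorname{adj}(I-\zeta B)H^{-1}/\|H^{-1}\|_F$. If $|\zeta|=1/(2\eta)$, then $E|g(\zeta)|^2\le3/2$ and $E\|G(\zeta)\|_F^2\le2$.*

PROOF. Let $\partial_A$ denote differentiation in the direction $A$, acting on polynomial functions of a matrix. Define the multilinear form
$$\mu(A_1,\dots,A_k)=(\partial_{A_1}\cdots\partial_{A_k}\det)(I).$$
It vanishes for $k>N$. Write $\mu(Y_T)$ for its value on $(Y_l)_{l\in T}$.

Each $X_l$ has rank at most one, so $\det(Q-X_l)=((1-\partial_{X_l})\det)(Q)$ for all $Q$. Translations commute with derivatives. Hence
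$$\det\Big(Q-\sum_lX_l\Big)=\Big(\prod_l(1-w_l\partial_I-\partial_{Y_l})\det\Big)(Q).$$
Expand the product and set $Q=(1+1/\zeta)I$. Do the same after applying one more derivative $\partial_A$. This gives
$$g(\zeta)=\sum_{|T|\le N}(-\zeta)^{|T|}\mu(Y_T)\,\phi_{T,N-|T|}(\zeta),$$
$$\operatorname{tr}(\operatorname{adj}(I-\zeta B)A)=\sum_{|T|\le N-1}(-\zeta)^{|T|}\mu(A,Y_T)\,\phi_{T,N-1-|T|}(\zeta).$$
In each sum, distinct terms are orthogonal in $L^2$, by multilinearity and independence.

For rank-one arguments, $\mu(a_1b_1^T,\dots,a_kb_k^T)=\det(b_i^Ta_j)$. So the coefficients of the form $\mu(H^{-1}A_1,\dots,H^{-1}A_k)$ in the entries of the $A_i$ are signed $k\times k$ minors of $H^{-1}$, each minor occurring $(k!)^2$ times. By the Cauchy–Binet formula, the squared minors sum to the $k$th elementary symmetric function of the eigenvalues of $H^{-2}$. This is at most $\|H^{-1}\|_F^{2k}/k!$.

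By (6), the covariance operator of $y_lv_lu_l^T$ is at most $\kappa^2I$. Independence now gives, for $|T|=k$,
$$E\mu(Y_T)^2\le k!\,\kappa^{2k}\|H^{-1}\|_F^{2k}\prod_{l\in T}w_l^2 .$$
Also $\sum_{|T|=k}\prod_{l\in T}w_l^2\le\omega^{2k}/k!$. This, and the same calculation with $k+1$ arguments, yield
$$\sum_{|T|=k}E\mu(Y_T)^2\le\eta^{2k},\qquad\sum_{|T|=k}\sum_{i,j}E\mu(H^{-1}e_ie_j^T,Y_T)^2\le(k+1)\eta^{2k}\|H^{-1}\|_F^2.$$
Put $q=e^{1/9}/4$. By Lemma A.2, the two moments are at most $e^{1/324}(1-q)^{-1}<3/2$ and $e^{1/324}(1-q)^{-2}<2$. □

PROOF OF THEOREM 3.1. We may assume $112\eta^2<r^2$. Put $R=1/(2\eta)$ and $K=Rr/(1+r)$. Then $K^2\ge r^2/(16\eta^2)>7$.

Let $g_j$ and $G_j$ be the Taylor coefficients of $g$ and $G$, so that $g_0=1$ and $\|G_0\|_F=1$. By Parseval's identity and Lemma A.3, the variable
$$V=\sum_{j\ge1}R^{2j}(|g_j|^2+\|G_j\|_F^2)$$
has mean at most $3/2$. Hence $V\le(K^2-1)/4$, except with probability at most $6/(K^2-1)\le7/K^2\le112\eta^2/r^2$.

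On this event, the Cauchy–Schwarz inequality gives $|g-1|\le1/2$ and $\|G-G_0\|_F\le1/2$ throughout the disc $|\zeta|\le R/K=(1+r)/r$. Thus $\rho(B)<r/(1+r)$, and on this disc
$$\|(I-\zeta B)^{-1}H^{-1}\|_F\le3\|H^{-1}\|_F.$$
In particular $\hat H=H(I+B)$ is invertible, and $I-\hat H^{-1}H=B(I+B)^{-1}$. Cauchy's formula gives
$$(I-\hat H^{-1}H)^tH^{-1}=\frac1{2\pi i}\oint_{|z|=r/(1+r)}\Big(\frac z{1+z}\Big)^t(I-B/z)^{-1}H^{-1}\frac{dz}z.$$
On the contour $|z/(1+z)|\le r$, which proves (4). □

PROOF OF PROPOSITION 3.4. Put $a=\operatorname{tr}H^{-1}$ and $b=\|H^{-1}\|_F$, so that $b\le a\le\sqrt N\,b$. Let
$$W_l=y_lH^{-1/2}v_lu_l^TH^{-1/2},\qquad V_l=\tfrac12(W_l+W_l^T)-I.$$
The $V_l$ are independent, symmetric and centered. By (6),
$$EV_l^2\preceq\tfrac12E(W_lW_l^T+W_l^TW_l)\preceq\kappa^2aH^{-1}.$$
The triangle inequality for the Schatten 4-norm, Hölder's inequality and (F1) give
$$E\operatorname{tr}V_l^4\le16\,E\big[y_l^4|H^{-1/2}v_l|^4|H^{-1/2}u_l|^4\big]\le C\kappa^4a^4.$$
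Expand $\operatorname{tr}(\sum_lV_l)^4$ and use $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$ for symmetric $X,Y$. For $n\ge N$ we obtain
$$E\Big\|\frac1n\sum_lV_l\Big\|^4\le\frac{3\kappa^4a^2b^2}{n^2}+\frac{C\kappa^4a^4}{n^3}\le\frac{C\kappa^4a^2b^2}{n^2}.$$
If $n\ge C\kappa^2ab/r^2$, which implies $n\ge N$, the norm is at most $r/2$ with probability at least $1/2$. The symmetrized estimate is then positive definite, and its inverse has rate at most $(r/2)/(1-r/2)\le r$. Finally, $\kappa^2\le325\tau^2$, $a\le2\sum_i\lambda_i^{-1}$ and $b\le2\sqrt\alpha$. □

### A.3 Gaussian Priors and Symmetric Gains

For an unordered pair $e=\{i,j\}$, let $F_e$ be the symmetric matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. We allow $i=j$. Every lower bound fixes $J(\theta_0)$ and $\nabla J(\theta_0)$ and uses a prior
$$H=H_0+\varepsilon\sum_{e\in\mathcal E}\gamma_eF_e,\qquad\gamma_e\text{ independent }\mathcal N(0,1),\qquad16m\varepsilon^2\le\tau^2.\tag{7}$$
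The procedure is run also when $H\notin\mathcal H$, with no guarantee assumed there. The *data* consist of its internal randomness and all simulation outputs.

LEMMA A.4. *Given the data, $\gamma$ is Gaussian. Its inverse covariance $\Lambda$ satisfies $\Lambda\succeq I$ and $\Lambda_{ee}\le2$ for every $e$.*

PROOF. After subtracting known terms and dividing by $\sigma$, a simulation at $\theta_0+x_l$ returns $a_l^T\gamma$ plus standard Gaussian noise. Here
$$a_{l,e}=\frac{\varepsilon\,x_l^TF_ex_l}{2\sigma},\qquad|a_{l,e}|\le\frac{4\varepsilon}\tau.$$
Each $a_l$ is determined by the earlier data. So the likelihood is a product of Gaussian factors, and Bayes' formula gives $\Lambda=I+\sum_la_la_l^T$. □

For Theorems 3.3 and 3.5, put $D'=\operatorname{diag}(\lambda_2,\dots,\lambda_N)$ and $\varepsilon^{-2}=16m/\tau^2+600\alpha$. Take
$$H=\begin{pmatrix}h&g^T\\ g&D'\end{pmatrix},\qquad h=\lambda_1+\varepsilon^2\sum_{j\ge2}\lambda_j^{-1}+\varepsilon\gamma_1,\qquad g=\varepsilon(\gamma_2,\dots,\gamma_N)^T.$$
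Define $s=h-g^TD'^{-1}g$ and the column vector $x=(1,-D'^{-1}g)$. Then, for $s\ne0$,
$$Hx=se_1,\qquad H^{-1}=xx^T/s+\operatorname{diag}(0,D'^{-1}).\tag{8}$$

Let $\Omega$ be the compact set of these matrices on which $|s-\lambda_1|\le\lambda_1/4$ and $|D'^{-1}g|\le1/6$. We have
$$Es=\lambda_1,\qquad\operatorname{Var}s\le\varepsilon^2(1+2\varepsilon^2\alpha),\qquad E|D'^{-1}g|^2\le\varepsilon^2\alpha\le1/600.$$
The Chebyshev and Markov inequalities give $\Pr(\Omega)\ge0.9$.

Moreover $H=L^T\operatorname{diag}(s,D')L$, where $L=\left(\begin{smallmatrix}1&0\\ D'^{-1}g&I\end{smallmatrix}\right)$. On $\Omega$ the singular values of $L$ lie in $[5/6,7/6]$. By the minimax principle, the $i$th eigenvalue of $H$ then lies between $\frac34(\frac56)^2\lambda_i$ and $\frac54(\frac76)^2\lambda_i$. Thus $\Omega\subseteq\mathcal H$.

Let $M$ be the gain returned, and put
$$\mathcal S=\{H\in\Omega:\rho(I-MH)\le r\}.$$
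Since the procedure attains rate $r$, we have $\Pr(H\in\mathcal S)\ge0.45$. Therefore
$$\Pr(H\in\mathcal S\mid\text{data})\ge1/3\tag{9}$$
for a set of data of probability at least $0.175$. For such data $M$ is invertible, because $r<1$. Put $P=M^{-1}$.

PROOF OF THEOREM 3.3. Fix data satisfying (9), and draw $H$ and $\tilde H$ independently from the posterior. Tildes mark the quantities belonging to $\tilde H$. Put
$$Q=(g-\tilde g)^TD'^{-1}(g-\tilde g),$$
which is positive almost surely.

With probability at least $1/9$, both matrices lie in $\mathcal S$. Since $M$ is symmetric, both then lie between $(1-r)P$ and $(1+r)P$ in the semidefinite order. Hence
$$\chi^{-1}H\preceq\tilde H\preceq\chi H,\qquad\chi=\frac{1+r}{1-r}.$$
By (8), the Gram matrices of $(x,\tilde x)$ with respect to $H$ and $\tilde H$ are
$$\begin{pmatrix}s&s\\ s&s+Q\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\tilde s+Q&\tilde s\\ \tilde s&\tilde s\end{pmatrix}.$$
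The eigenvalues of the second relative to the first lie in $[\chi^{-1},\chi]$. Their sum is $(s+\tilde s+Q)/s$ and their product is $\tilde s/s$. Consequently
$$2+\frac Q{\sqrt{s\tilde s}}\le\frac{s+\tilde s+Q}{\sqrt{s\tilde s}}\le\chi+\chi^{-1}=2+\frac{4r^2}{1-r^2}.$$
So $Q\le5\lambda_1r^2/(1-r^2)$ with probability at least $1/9$.

On the other hand, $(\Lambda^{-1})_{jj}\ge1/\Lambda_{jj}\ge1/2$. Thus $Q$ is the squared length of a Gaussian vector whose covariance has trace at least $\varepsilon^2\lambda_1\beta$. Lemma A.1(i) gives $\varepsilon^2\beta\le405e\,r^2/(1-r^2)$. Substituting the value of $\varepsilon$ completes the proof. □

### A.4 Positive Definite Gains

PROOF OF THEOREM 3.5. We use the prior of Section A.3, and first bound $\Lambda$. Each displacement in (2) has independent symmetric coordinates, so $E\Lambda$ is diagonal and $E\Lambda\preceq2I$. Put $b=4\varepsilon/\tau$, so that $mb^2\le1$. The rounds contribute independent matrices to $\Lambda$, each of Frobenius norm at most $4Nb^2$. By (C),
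$$E\|\Lambda-E\Lambda\|_F^2\le4mN^2b^4\le\frac{64N^2\varepsilon^2}{\tau^2}\le\frac{64}{600}.$$
Hence $\Lambda\preceq4I$ with probability at least $0.97$. Fix data for which both this and (9) hold. All probabilities below refer to the posterior. Note that $P$ is positive definite.

For $H\in\mathcal S$ and $|z|<1-r$, the matrix $H-zP=P(MH-zI)$ is invertible. Since $\mathcal S$ is compact, the function
$$\Phi(z)=E\big[\mathbf 1_{\mathcal S}(H)\,e_1^T(H-zP)^{-1}e_1\big]$$
is holomorphic in this disc.

Fix $z$ and $g$. By Cramer's rule, the matrix entry in $\Phi$, as a function of $h$, is either zero or of the form $1/(h-w)$ with $w\in\mathbb C$. We have $\int|\operatorname{Im}(h-w)^{-1}|\,dh\le\pi$. Given $g$, the variable $h$ is Gaussian with variance $\varepsilon^2/\Lambda_{11}\ge\varepsilon^2/2$, so its density is at most $1/(\varepsilon\sqrt\pi)$. Therefore $|\operatorname{Im}\Phi|\le\sqrt\pi/\varepsilon$ throughout the disc.

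Taking the first Fourier coefficient of $\operatorname{Im}\Phi$ on circles gives $|\Phi'(0)|\le2\sqrt\pi/(\varepsilon(1-r))$. By (8), $\Phi'(0)=E[\mathbf 1_{\mathcal S}\,x^TPx/s^2]$. Since $x^TPx>0$ and $s\le5\lambda_1/4$ on $\mathcal S$,
$$E[\mathbf 1_{\mathcal S}\,x^TPx]\le\Theta,\qquad\Theta=\frac{7\lambda_1^2}{\varepsilon(1-r)}.$$
By Markov's inequality, the set $\mathcal S'=\{H\in\mathcal S:x^TPx\le6\Theta\}$ has probability at least $1/6$.

Draw $H$ and $\tilde H$ independently, and put $d=x-\tilde x$. With probability at least $1/36$ both lie in $\mathcal S'$, and positive definiteness then gives $d^TPd\le24\Theta$. The vector $d$ is centered Gaussian. Since $\Lambda\preceq4I$, its covariance is at least $(\varepsilon^2/2)\operatorname{diag}(0,D'^{-2})$. Apply Lemma A.1(i) to $((P+P^T)/2)^{1/2}d$ to get
$$\frac{\varepsilon^2}2\sum_{j\ge2}\frac{P_{jj}}{\lambda_j^2}\le E\,d^TPd\le C\Theta.\tag{10}$$

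Finally, take any $H\in\mathcal S'$. The eigenvalues of $MH$ lie in the disc $|z-1|<1$, so their reciprocals have real part at least $1/2$. Using (8), (10) and $\varepsilon^2\le\lambda_1^2$, we find
$$\frac N2\le\operatorname{tr}(H^{-1}P)=\frac{x^TPx}s+\sum_{j\ge2}\frac{P_{jj}}{\lambda_j}\le\frac{8\Theta}{\lambda_1}+\frac{C\Theta\lambda_N}{\varepsilon^2}\le\frac{C\lambda_1^2\lambda_N}{\varepsilon^3(1-r)}.$$
Substituting the value of $\varepsilon$ gives the claim. □

### A.5 Arbitrary Linear Methods

If a complex matrix $X$ has a null vector $x\ne0$, then $\mathcal A(X)A_3x=A_3x\ne0$. Hence
$$\rho(\mathcal A(X))\ge1\quad\text{for every singular complex matrix }X.\tag{11}$$
The next lemma transfers this fact to real Gaussian Hessians.

LEMMA A.5. *Fix a linear method and a real symmetric matrix $H_1$. Let $W,W',W''$ be independent copies of a centered real symmetric Gaussian matrix. Put $H=H_1+W$ and $Z=(W'+iW'')/2$. Then, for $0<q\le1$,*
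$$E\rho(\mathcal A(H))\ge\frac q9\Pr\big(H\text{ is invertible and }\rho(H^{-1}Z)\ge q\big).$$

PROOF. The matrix $\zeta\mathcal A(H_1+\zeta Z+\zeta^{-1}\bar Z)$ is a polynomial in $\zeta$. The law of $Z$ is invariant under multiplication by unit complex numbers. By (F2), the function
$$s\mapsto s\,E\rho\big(\mathcal A(H_1+sZ+s^{-1}\bar Z)\big)$$
is therefore nondecreasing on $(0,1]$. Its value at $s=1$ is $E\rho(\mathcal A(H))$.

Put $t=2/q$ and choose $s\in(0,1)$ with $s^{-1}-s=t$. Comparing real and imaginary parts shows that $sZ+s^{-1}\bar Z$ has the law of $W+tZ$. Since $s^{-1}\le1+t\le3/q$,
$$E\rho(\mathcal A(H+tZ))\le\frac3q\,E\rho(\mathcal A(H)).\tag{12}$$

If $\rho(H^{-1}Z)\ge q$, then $H+z_0Z$ is singular for some $|z_0|\le t/2$. The Poisson kernel of the circle $|z|=t$ at $z_0$ is at most $3$. By (11) and (F2), the mean of $\rho(\mathcal A(H+zZ))$ over this circle is at least $1/3$. The expectation of that mean is the left side of (12), and the lemma follows. □

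We next show that the correlations created by an adaptive design cannot help. The argument combines convexity with symmetry, in the spirit of Kiefer [1975]. Let $\mathcal E$ be either a single pair or a set of off-diagonal pairs, and identify $z\in\mathbb C^{\mathcal E}$ with the matrix $\sum_ez_eF_e$. Call $f:\mathbb C^{\mathcal E}\to[0,\infty)$ *admissible* if:

- it is continuous and plurisubharmonic;
- $f(\zeta z)=|\zeta|f(z)$ for all $\zeta\in\mathbb C$;
- it is unchanged when its matrix argument is conjugated by a diagonal sign matrix.

Let $\xi$ be standard complex Gaussian in $\mathbb C^{\mathcal E}$.

LEMMA A.6. *If $f$ is admissible and $\Lambda$ is real symmetric positive definite with all $\Lambda_{ee}\le2$, then $Ef(\Lambda^{-1/2}\xi)\ge Ef(\xi)/\sqrt2$.*

PROOF. Put $U=-\frac12\log(\Lambda/2)$. Jensen's inequality gives $U_{ee}\ge-\frac12\log(\Lambda_{ee}/2)\ge0$.

The function $\varphi(t)=Ef(e^{tU}\xi)$ is subharmonic in $t\in\mathbb C$. By unitary invariance of $\xi$, it depends only on $\operatorname{Re}t$. It is therefore convex on the real line. Differentiating the Gaussian density gives
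$$\varphi'(0)=2E\big[f(\xi)(\xi^*U\xi-\operatorname{tr}U)\big].$$
For $e\ne e'$, change the sign at an index belonging to $e$ but not to $e'$. This shows that $E[f(\xi)\bar\xi_e\xi_{e'}]=0$. Also $E[f(\xi)\mid|\xi_e|]$ is nondecreasing in $|\xi_e|$, by subharmonicity, so $E[f(\xi)(|\xi_e|^2-1)]\ge0$. Hence $\varphi'(0)\ge0$, and convexity gives $\varphi(1)\ge\varphi(0)$. This is the claim, since $e^U=\sqrt2\,\Lambda^{-1/2}$. □

LEMMA A.7. *There is a set $\mathcal E$ for which the admissible function $f(Z)=\rho(D^{-1}Z)$ satisfies $Ef(\xi)\ge\sqrt\alpha/12$.*

PROOF. If $\lambda_1^{-2}\ge\alpha/7$, take the single pair $\{1,1\}$. Then $Ef(\xi)=\sqrt\pi/(2\lambda_1)$, which suffices.

Otherwise, put $\ell=\lfloor N/4\rfloor$ and $S_0=\operatorname{diag}(\lambda_4^{-1},\lambda_8^{-1},\dots,\lambda_{4\ell}^{-1})$. Since $\alpha\le3\lambda_1^{-2}+4\|S_0\|_F^2$, we have $\|S_0\|_F^2\ge\alpha/7$. Let $\mathcal E$ consist of all pairs of opposite parity in $\{1,\dots,4\ell\}$.

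The matrix $D^{-1}\xi$ is similar to the symmetric matrix with entries $\xi_{ij}/\sqrt{\lambda_i\lambda_j}$. By (F2), shrinking any of these independent variables cannot increase the expected spectral radius. We may therefore replace $\lambda_i$ by $\lambda_{4\lceil i/4\rceil}$ for $i\le4\ell$. This gives
$$Ef(\xi)\ge E\rho\begin{pmatrix}0&SX\\ SX^T&0\end{pmatrix},\tag{13}$$
where $X$ is a $2\ell\times2\ell$ standard complex Gaussian matrix and $S$ repeats each diagonal entry of $S_0$ twice.

Let $Q$ have columns $(e_{2j-1}+ie_{2j})/\sqrt2$, $1\le j\le\ell$. Then $Q^*Q=I$, $Q^TQ=0$ and $SQ=QS_0$. The map
$$G\mapsto X(G)=(QGQ^*+\bar QG^TQ^T)/\sqrt2$$
is a complex linear isometry for the Frobenius norm. So $X=X(G)+X^\perp$, where $G$ is an $\ell\times\ell$ standard complex Gaussian matrix, and $X^\perp$ is independent of $G$ and rotation-invariant. By (F2), deleting $X^\perp$ cannot increase the right side of (13).

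The matrix $X(G)$ is symmetric, so the block matrix then has spectral radius $\rho(SX(G))$. Since $SX(G)Q=QS_0G/\sqrt2$, this is at least $\rho(GS_0)/\sqrt2$. For uniform $v$, the length $|GS_0v|$ has the law of $|S_0\xi'|$, where $\xi'$ is standard complex Gaussian in $\mathbb C^\ell$. Jensen's inequality, (F4) and (5) now give $E\rho(GS_0)\ge e^{-0.29}\|S_0\|_F$. Thus $Ef(\xi)\ge e^{-0.29}\sqrt{\alpha/14}\ge\sqrt\alpha/12$. □

PROOF OF THEOREM 3.6. Put $K=34560\,C_0^2$ and $r_*=1/(400K)$. We will take $r_0(D)\le r_*$. Let $a=\alpha$ in part (a) and $a=\alpha_*$ in part (b), and set $\varepsilon=Kr/\sqrt a$. We show that $m\le\tau^2/(16\varepsilon^2)$ is impossible, which proves the theorem.

Assume this inequality, and use the prior (7) with $H_0=D$. Given the data, construct $Z$ from the posterior as in Lemma A.5. Its conditional law is that of $(\varepsilon/\sqrt2)\Lambda^{-1/2}\xi$. We claim that $\mathcal E$ and an admissible $f$ can be chosen so that
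$$Ef(\xi)\ge\frac{\sqrt a}{12},\qquad\Pr(\mathcal G)\ge0.99,\qquad\text{where }\mathcal G=\{H\in\mathcal H,\ \rho(H^{-1}Z)\ge f(Z)-r\}.\tag{14}$$

*The claim in part* (a). Use Lemma A.7. As $r\to0$, the prior concentrates at $D$. Since $\Lambda\succeq I$, the quantity $E\|Z/r\|_F^2$ is bounded in terms of $D$ alone. The spectral radius is uniformly continuous on bounded sets. Hence $\rho(H^{-1}Z/r)-\rho(D^{-1}Z/r)\to0$ in probability, uniformly over procedures. This proves (14) for $r\le r_0(D)$.

*The claim in part* (b). Let $k$ attain the maximum defining $\alpha_*$, and put $\Delta=D^{-1/2}(H-D)D^{-1/2}$.

If $k\le2$, use the pair $\{1,1\}$ and $f(Z)=|Z_{11}|/(2\lambda_1)$. Since $\alpha_*/2\le\lambda_1^{-2}\le\alpha_*$, we have $Ef(\xi)\ge\sqrt{\alpha_*}/12$ and $E\|\Delta\|\le Kr$.

If $k\ge3$, choose disjoint sets $I_1,I_2$ of integers in $(k/2,k]$, of a common size $\ell\in[k/6,k/2]$. Let $\mathcal E$ consist of the pairs joining them, and put
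$$f(Z)=\frac{|\det Z_{I_1\times I_2}|^{1/\ell}}{2\lambda_k}.$$
By Gram–Schmidt orthogonalization, $|\det\xi_{I_1\times I_2}|^2$ is distributed as a product of squared lengths of standard complex Gaussian vectors of dimensions $1,\dots,\ell$. By (5), its expected logarithm is at least $\ell(\log\ell-1.58)$. Hence $Ef(\xi)\ge e^{-0.79}\sqrt\ell/(2\lambda_k)\ge\sqrt{\alpha_*}/12$. For $i>k/2$ we have $\lambda_i^{-2}\le2\alpha_*/k$, so (F5) gives $E\|\Delta\|\le2\varepsilon\sqrt{\alpha_*}=2Kr$.

In both cases $\|\Delta\|\le1/2$ with probability at least $1-4Kr\ge0.99$, and then $H\in\mathcal H$. The matrices $H$ and $Z$ are block diagonal, with the perturbed indices forming one block. The spectral radius of that block of $H^{-1}Z$ is at least the geometric mean of the moduli of its eigenvalues. When $\|\Delta\|\le1/2$, this mean is at least $f(Z)$. The claim follows.

*Conclusion.* By Lemmas A.4 and A.6,
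$$E[f(Z)\mid\text{data}]\ge\frac\varepsilon2\,Ef(\xi)\ge\frac{Kr}{24}.$$
Put $q=Kr/(192C_0)$, so that $r\le q\le1$. By Lemma A.1(ii) in part (a), and by (F3) in part (b),
$$\Pr(f(Z)<2q\mid\text{data})\le1/4.$$
By (14) and Markov's inequality, $\Pr(\mathcal G^c\mid\text{data})\le1/4$ for a set of data of probability at least $0.96$. For such data, $H$ is invertible and $\rho(H^{-1}Z)\ge q$ with conditional probability at least $1/2$. Lemma A.5 then gives $E[\rho(\mathcal A(H))\mid\text{data}]\ge q/18$. By Lemma A.1(ii),
$$\Pr\big(\rho(\mathcal A(H))\le r\mid\text{data}\big)\le\frac{18C_0r}q=0.1.$$
The procedure therefore succeeds with probability at most $0.14$ under the prior. But it attains rate $r$, and $\Pr(H\in\mathcal H)\ge0.99$, so it succeeds with probability at least $0.495$. This is a contradiction. □
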